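# Disentangling Gaussians at the Cost of Counting Them

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A Gaussian mixture model (GMM) describes a population made up of several normally distributed groups. Suppose a biologist has unlabeled measurements of animals from $k$ species. She may ask a modest question: do the data show that there are $k$ species rather than $k-1$? She may also ask an ambitious one: what are the mean, variance and frequency of each species? How much more data, and how much more computation, does the second question require?

Kalai, Moitra and Valiant [12] showed that for fixed $k$ the second question can be answered in polynomial time, even when the Gaussians overlap. They measure the difficulty of a mixture by a condition number $\kappa$, the smallest of the weights and the pairwise statistical distances. Their bound is a polynomial in $1/\kappa$ whose degree grows with $k$, and they prove that some exponential dependence on $k$ is unavoidable. So $\kappa$ does not tell easy mixtures from hard ones. Among mixtures with $\kappa\approx1/k$, some need polynomially many samples in $k$ and others need exponentially many. Later work has found many sufficient conditions for a mixture to be easy. We look for a single quantity that governs every mixture.

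Let $\Delta(F)$ be the statistical distance from $F$ to the mixtures with fewer components. Even the modest question needs about $1/\Delta(F)$ samples. We show that, in two classical settings, this is essentially the only obstacle.

For Gaussians with a known common covariance, in any dimension $d$, we give one algorithm that learns every mixture $F$ in time polynomial in $d$, $k$ and $1/\Delta(F)$. The degree of the polynomial is an absolute constant, and the algorithm is not told $\Delta(F)$. Thus, on each individual mixture, its *running time* is polynomial in the *number of samples* that any learner needs for that mixture. For univariate Gaussians with arbitrary unknown variances, we prove the corresponding sample bound with an exponent that is polylogarithmic in $k$.

### 1.1 Our approach

If the components of a mixture are nearly linearly dependent, one of them can be removed by reweighting the others. So a lower bound on $\Delta(F)$ makes the components robustly independent. The task is to turn this linear fact into control of the nonlinear parameters.

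With a common covariance, independence yields polynomials that equal one at a chosen mean and vanish at all other means within distance $R$. We find such polynomials from data by linear algebra, after filtering out distant components. The filter leaks a fraction $e^{-\Omega(R^2)}$ of the distant samples, while the polynomials cost exponentially in their degree. The key point is that the degree need only be *linear* in $R$, regardless of the dimension.

With unequal variances we build on the sign-change argument of [12]. That argument removes one component at a time and loses a power at each step. We instead correct the low-order moments *exactly*, by a perturbation that creates no new sign changes. The resulting bound involves the product of the distances between components, raised to a constant power.

## 2. MODEL AND RESULTS

A mixture $F=\sum_{i=1}^k w_iF_i$ has positive weights and distinct Gaussian components. We study two classes, with no bounds on the parameters:

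- $\mathcal S$: mixtures on $\mathbf R^d$ with $F_i=\mathcal N(\mu_i,I)$. Any known common covariance reduces to this case.
- $\mathcal U$: mixtures on $\mathbf R$ with $F_i=\mathcal N(\mu_i,\sigma_i^2)$.

We identify distributions with their densities and write $D_{tv}(F,F')=\frac12\|F-F'\|_1$. Throughout, $k\ge2$ and $0<\epsilon\le1/3$. The letters $C,c$ denote positive absolute constants that may change from line to line. Time is measured in the Real RAM model, with access to Gaussian random numbers.

An estimate of $F$ is *$\epsilon$-accurate* if it has $k$ components and, after relabeling, $|w_i-\hat w_i|\le\epsilon$ and $D_{tv}(F_i,\hat F_i)\le\epsilon$ for all $i$. A *learner* for a class is given only $k$ and $\epsilon$, and draws samples until it chooses to stop. For every $k$-component mixture in the class, it must return an $\epsilon$-accurate estimate with probability at least $9/10$.

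**DEFINITION 1.** *For a mixture $F$ with $k$ components, $\Delta(F)$ is the infimum of $D_{tv}(F,F')$ over mixtures $F'$ in the same class with fewer than $k$ components.*

We always have $\Delta(F)>0$. Along a sequence of mixtures converging to $F$, any component whose parameters degenerate has weight tending to zero. Compactness and the identifiability of finite Gaussian mixtures then give the claim.

**THEOREM 1.** *There is a learner for $\mathcal S$ that, on every $F$, with probability at least $9/10$ returns an $\epsilon$-accurate estimate using time and samples at most*
$$\left(\frac{dk}{\epsilon\,\Delta(F)}\right)^{C}.$$

**THEOREM 2.** *Let $F\in\mathcal U$ have $k$ components, and let $F'\in\mathcal U$ have at most $k$. If*
$$D_{tv}(F,F')\le \epsilon^C\left(\frac{\Delta(F)}{8k}\right)^{C\log^4 2k},$$
*then $F'$ is an $\epsilon$-accurate estimate of $F$. Consequently there is a learner for $\mathcal U$ that, with probability at least $9/10$, succeeds within $\epsilon^{-O(1)}(k/\Delta(F))^{O(\log^42k)}$ samples.*

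**THEOREM 3.** *Every learner for either class, on every mixture $F$, draws more than $1/(4\Delta(F))$ samples with probability at least $1/2$.*

For $\mathcal S$ there is also a closed form. Let $\Gamma$ be the $k\times k$ matrix with entries $e^{-|\mu_i-\mu_j|^2/2}$, and put
$$\lambda(F)=\min\{w_1,\dots,w_k,\ \lambda_{\min}(\Gamma)\}.$$

**THEOREM 4.** *Every $F\in\mathcal S$ satisfies $(\lambda(F)/k)^C\le\Delta(F)\le2\sqrt{k\lambda(F)}$.*

### 2.1 Interpretation

By Theorems 1 and 3, no mixture in $\mathcal S$ is statistically easy and computationally hard. Theorem 4 shows what $\kappa$ misses. The smallest eigenvalue of a $2\times2$ principal submatrix of $\Gamma$ is comparable to $D_{tv}(F_i,F_j)^2$. Thus $\kappa$ sees only pairs of components, whereas the complexity is set by the whole matrix.

For example, if the means are $\sqrt{2\log 2k}$ apart, then $\lambda_{\min}(\Gamma)\ge1/2$ by diagonal dominance. Theorem 1 then gives time polynomial in $d$, $k$, $1/\epsilon$ and the inverse weights. It does the same for overlapping mixtures whenever any learner succeeds with polynomially many samples.

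Theorem 2 is weaker in two respects: its exponent is not constant, and it bounds only the number of samples.

### 2.2 History and related work

Estimation by moments goes back to Pearson [18], and the algorithmic theory to Dasgupta [4]. Polynomial learnability for fixed $k$ is due to [12, 16] and to Belkin and Sinha [2]. Hardt and Price [9] found tight bounds for two components. For fixed $k$, rates that depend on separation or cluster structure appear in [23, 17, 24]. The worst-case rate with unequal variances is $n^{-1/(8k-4)}$ [24].

For spherical mixtures with growing $k$, tensor methods succeed when the means are nondegenerate or randomly perturbed [10, 3]. Regev and Vijayaraghavan [19] showed that separation of order $\sqrt{\log k}$ is the worst-case threshold for polynomial sample complexity. Liu and Li [15] obtained polynomial time slightly above that threshold, and Diakonikolas and Kane [6] sharpened and extended their method. Polynomial-time improper density estimation for location mixtures is given in [8]; it does not recover the components. To our knowledge, no earlier result characterizes the cost of parameter recovery for each mixture when $k$ grows.

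We borrow several ideas. Conditioning as distance to an ill-posed instance is a theme of numerical analysis [5]. The iterated projection in Lemma 9 and the norm test in Lemma 11 are due to Liu and Li [15]; we prove the versions we need. Splitting a Gaussian sample into independent copies is folklore, and canceling real noise with imaginary noise appears in [22]. Locating atoms with squared polynomials follows Lindsay [14] and the MUSIC algorithm [21].

### 2.3 Independence of the components

**LEMMA 5.** *For all real $c_1,\dots,c_k$,*
$$\Big\|\sum_i c_iF_i\Big\|_1\ge\frac{\Delta(F)}2\max_i\frac{|c_i|}{w_i}.$$
*In particular $w_i\ge\Delta(F)/2$, and $D_{tv}(F_i,F_j)\ge\Delta(F)/4$ for $i\ne j$.*

*Proof.* First suppose $c\neq0$ and $\sum c_i=0$. Rescale so that $|c_i|\le w_i$ for all $i$ and $c_i=w_i$ for some $i$. Then $F-\sum c_iF_i$ is a mixture with fewer components, so $\|\sum c_iF_i\|_1\ge2\Delta$.

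In general let $\eta=\|\sum c_iF_i\|_1$ and $a=\sum c_i$, so that $|a|\le\eta$. The first case, applied to $c-aw$, gives $|c_i-aw_i|\le w_i\eta/\Delta$. Hence $|c_i|\le2w_i\eta/\Delta$. ∎

**LEMMA 6.** *For $F\in\mathcal S$ we have $\lambda(F)\ge\Delta(F)^2/(4k)$.*

*Proof.* Lemma 5 handles the weights. Given a unit vector $c$, choose $i$ with $|c_i|\ge k^{-1/2}$ and translate so that $\mu_i=0$. Put $f=\sum_jc_je^{-|\mu_j|^2/2}F_j$. Since $\int F_jF_l/F_i=e^{\mu_j\cdot\mu_l}$, Cauchy–Schwarz and Lemma 5 give
$$c^T\Gamma c=\int f^2/F_i\ge\|f\|_1^2\ge\Delta^2/(4k).\qquad∎$$

## 3. A BASIC ALGORITHM

We begin with an algorithm for $\mathcal S$ that is told a lower bound on $\lambda(F)$. In this section and in Section 5, $L$ is an integer with $e^L\ge100dk$.

**PROPOSITION 7.** *There is an algorithm that, given $k$ and $L$, runs in time $e^{O(L)}$. If $\lambda(F)\ge e^{-L}$, then with probability at least $0.95$ it returns all means and weights of $F$ to within $e^{-L}$.*

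Put $R=K\sqrt L$, where $K$ is a large absolute constant that is fixed last. Until then, implied constants do not depend on $K$. A probability is *negligible* if it is at most $e^{-cR^2}$ for all large $K$. Since $R^2=K^2L$, a negligible bound remains negligible after multiplication by $e^{O(KL)}$.

### 3.1 Views and moments

*Noise of level $v$* is a vector in $\mathbf C^d$ whose real and imaginary parts are independent $\mathcal N(0,vI)$ vectors. From a sample $X$ we form six *views*
$$Y_a=X+\sqrt6\,(Z_a-\bar Z)+\sqrt{-6}\,Z_a',\qquad a=1,\dots,6,$$
where the $Z_a,Z'_a$ are fresh standard Gaussian vectors and $\bar Z$ is the average of the $Z_a$. Given that $X$ came from $F_i$, the views are independent, and each is $\mu_i$ plus noise of level 6. Selecting samples by their first view therefore changes the weights seen by the second view, but leaves its components Gaussian.

Tensor norms are Euclidean, and pairings $\langle\cdot,\cdot\rangle$ are bilinear.

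**LEMMA 8.** *Let $p(y)=\langle T,y^{\otimes l}\rangle$, and let $\zeta$ be noise of level $v$, possibly with some coordinates set to zero. Then $\mathrm E\,p(a+\zeta)=p(a)$. For every integer $q\ge1$,*
$$\big(\mathrm E|p(a+\zeta)|^{2q}\big)^{1/2q}\le\|T\|\big(|a|+\sqrt{2vql}\big)^l .$$

*Proof.* We may take $T$ symmetric. For a symmetric tensor $S$ of order $j\ge1$, the variable $\langle S,\zeta^{\otimes j}\rangle$ has mean zero and second absolute moment at most $j!(2v)^j\|S\|^2$. The binomial expansion gives the mean of $p(a+\zeta)$, and bounds its $L^2$ norm by $\|T\|\sum_j\binom lj|a|^{l-j}(2vl)^{j/2}$. This is the case $q=1$. For general $q$, apply that case to $p^q$. ∎

**LEMMA 9.** *Suppose we can sample $a_I+\zeta$, where $I$ takes $N$ values with probabilities $\pi_i$, the $a_i$ are real vectors of norm at most $2$, and $\zeta$ is independent noise of level $O(1/s)$, as in Lemma 8. In time $(Nde^s/\eta)^{O(1)}$ we can find a real matrix $\Phi$ with at most $N$ orthonormal rows such that, with probability $1-\eta$,*
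$$\sqrt{\pi_i}\,\|(I-\Phi^T\Phi)a_i^{\otimes s}\|\le\eta\quad\text{for all }i.$$
*The matrix is stored implicitly, and $\Phi y^{\otimes s}$ can be computed in time $(Nds)^{O(1)}$.*

*Proof.* Start with $\Phi_0=1$. Given $\Phi_{l-1}$, let $z(y)=(\Phi_{l-1}y^{\otimes(l-1)})\otimes y$. Each entry of $z(y)z(y)^T$ is a form whose tensor has norm one. By Lemma 8 and Chebyshev's inequality, averaging real parts over fresh samples estimates $M=\sum\pi_iz(a_i)z(a_i)^T$ to operator norm $\eta'=\eta^2/(2s4^s)$. The failure probability is at most $\eta/s$ within the stated time.

Let the rows of $U$ be the top $N$ eigenvectors of the estimate, or all of them if there are fewer. Set $\Phi_l=U(\Phi_{l-1}\otimes I)$. Since $M$ has rank at most $N$, its quadratic form is at most $2\eta'$ on unit vectors orthogonal to the rows of $U$. Hence $\pi_i|(I-U^TU)z(a_i)|^2\le2\eta'$.

By Pythagoras, the errors $E_l=\pi_i\|(I-\Phi_l^T\Phi_l)a_i^{\otimes l}\|^2$ satisfy $E_l\le4E_{l-1}+2\eta'$. Take $\Phi=\Phi_s$. ∎

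### 3.2 Interpolation with degree linear in the radius

**LEMMA 10.** *Suppose $\lambda(F)\ge e^{-L}$ and $r\ge\sqrt L$. There is an integer $s$, depending only on $r$ and $L$, with $L\le s\le Cr\sqrt L$ and the following property. Let $B$ index a set of means within distance $r$ of a point $z$, and put $\nu(y)=(1,(y-z)/r)$. For each $i\in B$ there is a real tensor $T$ with $\|T\|\le e^{Cs}$ and*
$$\langle T,\nu(\mu_j)^{\otimes s}\rangle=\mathbf 1_{i=j}\quad\text{for all }j\in B.$$

*Proof.* The function $e^{-x}$ can be approximated on $[0,b]$ to within $\delta$ by a polynomial of degree $O\big(\sqrt{\max\{b,\log(1/\delta)\}\log(1/\delta)}\big)$ [20, Theorem 4.1]. So there is a polynomial $q$ of degree at most $n$, with $L\le n=O(r\sqrt L)$, that is within $e^{-L}/(2k)$ of $e^{-2r^2x}$ on $[0,1]$. It is bounded by 2 there, so the absolute values of its coefficients sum to at most $C^n$.

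Put $s=2n$, $\nu_i=\nu(\mu_i)$ and $x_{ij}=|\mu_i-\mu_j|^2/(4r^2)$. The matrix $(q(x_{ij}))_{i,j\in B}$ has smallest eigenvalue at least $e^{-L}/2$. For each unit vector $c$ there is therefore a $j$ with
$$\Big|\sum_ic_iq(x_{ij})\Big|\ge e^{-L}/(2\sqrt k).$$

We can write $x_{ij}=\nu_i^TA_j\nu_i$ and $1=\nu_i^TE\nu_i$, with matrices $A_j,E$ of operator norm at most one. Let $M=\sum_ic_i\nu_i^{\otimes n}(\nu_i^{\otimes n})^T$. It has rank at most $k$, so for $l\le n$,
$$\Big|\sum_ic_ix_{ij}^l\Big|=\Big|\mathrm{tr}\,M\big(A_j^{\otimes l}\otimes E^{\otimes(n-l)}\big)\Big|\le\sqrt k\,\|M\|_F=\sqrt k\,\Big\|\sum_ic_i\nu_i^{\otimes s}\Big\|.$$
The two displays give $\|\sum_ic_i\nu_i^{\otimes s}\|\ge e^{-Cs}$. Take $T$ from the dual basis of the $\nu_j^{\otimes s}$ in their span. ∎

### 3.3 Filtering distant components

The difference of two independent samples is again a mixture. Its $k^2$ means $a=\mu_i-\mu_j$ have weights at least $e^{-2L}$, and differences of views carry noise of level 12.

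**LEMMA 11.** *Suppose $\lambda(F)\ge e^{-L}$. In time $e^{O(L)}$, with probability $0.99$, we can construct a set $\mathcal A\subset\mathbf C^d$ with a polynomial-time membership test and the following properties. For noise $\zeta$ of level 12, $\Pr[\zeta\notin\mathcal A]$ is negligible. So is $\Pr[a+\zeta\in\mathcal A]$ for every difference $a$ with $|a|\ge R$.*

*Proof.* Put $R_t=2^tR$. For decreasing $t$ we build sets $\mathcal A_t$ that, up to negligible error, accept $a+\zeta$ when $|a|\le R_t/100$ and reject it when $|a|\ge R_t$. When $R_t\ge C(\sqrt d+R)$, the ball of radius $R_t/2$ works. This leaves $O(L)$ values of $t$.

To build $\mathcal A_t$, draw $e^{O(L)}$ fresh differences and keep those whose first view lies in $\mathcal A_{t+8}$. Except with negligible probability, none with $|a|\ge256R_t$ is kept. We may therefore analyze an idealized procedure that discards these. Every $a$ with $|a|\le2R_t$ retains weight at least $e^{-2L}/2$.

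Apply Lemma 9, with degree $L$ and $\eta=e^{-O(L)}$, to the second views divided by $256R_t$. From now on measure lengths in units of $R_t$. We obtain $\Phi$ with $\|(I-\Phi^T\Phi)a^{\otimes L}\|\le10^{-L}$ for all differences with $|a|\le2$. Define
$$\mathcal A_t=\mathcal A_{t+1}\cap\{y:\ |\Phi y^{\otimes L}|\le2^{-L}\}.$$

Let $y=a+\zeta$ be fresh. Apply Lemma 8 with $q=\lfloor R^2/(24\cdot10^4L)\rfloor$, followed by Markov's inequality. For any fixed $T$, except with probability $2^{-2qL}$, which is negligible,
$$|\langle T,y^{\otimes L}\rangle|\le\|T\|\,2^L(|a|+0.01)^L.\tag{1}$$
If $|a|\le0.01$, applying (1) to the rows of $\Phi$ gives $|\Phi y^{\otimes L}|\le k(0.04)^L\le2^{-L}$.

If $1\le|a|\le2$, then $|a\cdot y|\ge0.9|a|$ except with negligible probability. Applying (1) to $T=(I-\Phi^T\Phi)a^{\otimes L}$ gives
$$|a|^L|\Phi y^{\otimes L}|\ge|a\cdot y|^L-(0.41)^L,$$
so $|\Phi y^{\otimes L}|\ge(0.9)^L-(0.41)^L>2^{-L}$. Differences with $|a|\ge2$ are rejected by $\mathcal A_{t+1}$.

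These error bounds are uniform in $t$, and they add over the rounds. Take $\mathcal A=\mathcal A_0$. ∎

### 3.4 Recovering the parameters

Let $s=O(KL)$ be the degree in Lemma 10 for radius $3R$, and let $M_0=e^{O(s)}$ be its bound on $\|T\|$. Put
$$\gamma=e^{-4L},\qquad h=e^{-10L}/R,\qquad \beta=h^2e^{-2L}/M_0^2,$$
and let $\eta=e^{-O(KL)}$ be sufficiently small.

> **THE BASIC ALGORITHM**
>
> - Construct $\mathcal A$. Draw a random unit vector $u$ and $e^{3L}$ reference samples.
> - For each reference, with first view $Y_0$, call a fresh sample *accepted* if $Y_1-Y_0\in\mathcal A$. Use fresh samples in each of the following steps.
>   - Let $z$ be the average real part of accepted second views, and put $\nu(y)=(1,(y-z)/(3R))$.
>   - Apply Lemma 9 to the accepted vectors $\nu(Y_2)$ to obtain $\Phi$. For a real vector $p$, write $p(y)=\langle p,\Phi\nu(y)^{\otimes s}\rangle$.
>   - Let $[f]$ denote the mean of $\mathbf 1_{\rm accepted}\,\mathrm{Re}f(Y_2)$. Estimate, to operator norm $\eta$, the forms $[p]$, $[(y-z)p^2]$, $A(p)=[p^2]$ and $B_\alpha(p)=[(u\cdot y-\alpha)^2p^2]+\beta|p|^2$.
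>   - For each $\alpha$ in a grid of spacing $h$ on $[u\cdot z-3R,\ u\cdot z+3R]$, use an eigenvalue computation to look for $p\ne0$ whose estimates satisfy $B_\alpha(p)\le4h^2A(p)$. If there is one, record the estimated pair $\big(z+[(y-z)p^2]/A(p),\ [p]^2/A(p)\big)$.
> - Group the pairs whose means are within $\gamma/2$. Return the pair of largest weight in each group, and normalize the weights.

*Proof of Proposition 7.* The $2\times2$ submatrices of $\Gamma$ show that $|\mu_i-\mu_j|\ge e^{-L/2}$. So, except with probability $e^{-L}$, the numbers $u\cdot\mu_i$ are at least $\gamma$ apart. Except with probability $e^{-L}$, every component supplies a reference. By Markov's inequality and a union bound, with all but negligible probability the errors in Lemma 11 remain negligible after conditioning on each reference.

Fix a reference from component $i$, and let $B=\{j:|\mu_j-\mu_i|<R\}$. We analyze an idealized algorithm that never accepts samples from outside $B$, and take all means in that experiment. It uses $e^{O(KL)}$ samples, so it agrees with the real algorithm except with negligible probability.

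Let $\omega_j\le w_j$ be the probability that a sample comes from $F_j$ and is accepted. Then $w_i-\omega_i$ is negligible. By Lemma 8,
$$[f]=\sum_{j\in B}\omega_jf(\mu_j)$$
for every real polynomial $f$. The point $z$ is within distance 1 of a convex combination of the means in $B$, so all of them lie within $3R$ of $z$. Our estimates involve forms of degree at most $2s+2$ in $\nu(Y_2)$, whose second moments are $e^{O(s)}$ by Lemma 8. Thus $e^{O(KL)}$ samples make all estimation steps succeed, for all references, with probability $0.99$.

*Each component is found.* Take $T$ from Lemma 10 for the index $i$, and let $p=\Phi T$. Then $|p|\le M_0$, and Lemma 9 gives $\sqrt{\omega_j}\,|p(\mu_j)-\mathbf 1_{i=j}|\le\eta M_0$. Hence $A(p)\ge e^{-L}/2$. For the grid point $\alpha$ nearest to $u\cdot\mu_i$,
$$B_\alpha(p)\le h^2A(p)+36R^2k\eta^2M_0^2+\beta M_0^2\le2h^2A(p).$$
So a pair is recorded at this $\alpha$.

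*Each recorded pair is correct.* Suppose $p$ passes the test at some $\alpha$. Since $\eta\le\beta/4$,
$$B_\alpha(p)\le4h^2A(p)+2\eta|p|^2\le4h^2A(p)+B_\alpha(p)/2.$$
Scale $p$ so that $A(p)=1$. Then $B_\alpha(p)\le8h^2$ and $|p|^2\le8h^2/\beta$. The numbers $\omega_jp(\mu_j)^2$ form a probability distribution on $B$. At most one index $l$ has $|u\cdot\mu_l-\alpha|<\gamma/2$, and the other indices carry total mass at most $\xi^2=32h^2/\gamma^2$.

It follows that $z+[(y-z)p^2]$ is within $6R\xi^2$ of $\mu_l$. By Cauchy–Schwarz, $[p]^2$ is within $5\xi$ of $\omega_l$. Including estimation error, the recorded pair is within $e^{-5L}$ of $(\mu_l,\omega_l)$.

The groups therefore correspond to the components. No weight in group $l$ exceeds $w_l+e^{-5L}$, and a reference from $F_l$ supplies a weight within $2e^{-5L}$ of $w_l$. Normalization leaves errors below $e^{-L}$. Finally, fix $K$ large enough. ∎

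## 4. ROBUST IDENTIFIABILITY WITH UNEQUAL VARIANCES

This section proves the inequality in Theorem 2. For $\theta=(b,t)\in\mathbf R^2$, put
$$|\theta|=\max\{|b|,|t|^{1/2}\},\qquad e_\theta(y)=e^{by+ty^2/2}=\sum_{l\ge0}P_l(\theta)\frac{y^l}{l!}.$$
The quantity $|\theta|$ satisfies the triangle inequality, and $\partial_tP_l=\frac12\partial_b^2P_l$. For an entire function $H$, write $\|H\|_{(n)}=\max_{l\le n}|H^{(l)}(0)|$.

**PROPOSITION 12.** *Let $H=\sum_{j=0}^{m-1}c_je_{\theta_j}$ with real coefficients, where $\theta_0=0$ and $0<|\theta_j|\le1$ for $j\ge1$. Then*
$$|c_0|\prod_{j\ge1}|\theta_j|^C\le(Cm)^{Cm}\|H\|_{(2m)}.$$

### 4.1 Deconvolution and sign changes

A finite signed measure *has at most $n$ sign changes* if $\mathbf R$ can be partitioned into at most $n+1$ intervals, possibly single points, on each of which the measure has one sign. Adding a point mass creates at most two sign changes. Convolution with a Gaussian creates none [13, Chapter 5]; this is the measure form of the theorem of Hummel and Gidas [11] used in [12].

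Regard the points $\theta_j=(b_j,t_j)$ as sources of heat, and define
$$u(x,t)=\sum_{j:\,t_j>t}c_j\,\mathcal N(b_j,t_j-t)(x).$$
Away from the sources, $u$ is smooth and satisfies $u_t+\frac12u_{xx}=0$. For $z=(x,t)$ with $|z|\le3$, let $\rho(z)=\min\{3-|z|,\ \min_j|z-\theta_j|\}$.

**LEMMA 13.** *For $|z|\le3$ we have $\rho(z)^{2m+1}|u(z)|\le(Cm)^{Cm}\|H\|_{(2m)}$.*

*Proof.* We first show that, for $|t|\le9$ and any interval $J\subset[-3,3]$ of length at most one,
$$\min_{x\in J}|u(x,t)|\le(Cm)^{Cm}|J|^{-(2m+1)}\|H\|_{(2m)}.\tag{2}$$
Let $f$ vanish off $J$ and be a polynomial of degree at most $2m$ on $J$. Choose it so that its moments of orders $0,\dots,2m$ are the corresponding derivatives of $H(y)e^{-ty^2/2}$ at zero.

The $l$th orthonormal Legendre polynomial of $J$ is bounded on $J$ by $\sqrt{(2l+1)/|J|}$. The absolute values of its coefficients sum to at most $(C/|J|)^l$ times that bound. Expanding $f$ in this basis shows that $\|f\|_\infty$ is at most the right side of (2).

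Suppose (2) fails. Then $u(\cdot,t)-f$ has the same sign as $u(\cdot,t)$ everywhere. Consider
$$g=u(\cdot,-10)-f*\mathcal N(0,t+10).$$
We can build $g$ from the zero measure by lowering the level from $10$ to $-10$. We convolve with Gaussians as the level falls, add $c_j\delta_{b_j}$ at level $t_j$, and subtract $f$ on first reaching level $t$. The subtraction changes no signs, so $g$ has at most $2m$ sign changes.

By construction, the moments of $g$ of orders $0,\dots,2m$ vanish. Integrating $g$ against a nonzero polynomial of degree at most $2m$ with the same signs gives $g\equiv0$. Hence $H(y)e^{-ty^2/2}=\int e^{xy}f(x)\,dx$, which grows at most exponentially.

But $u(\cdot,t)\not\equiv0$. After merging equal sources, some nonzero coefficient therefore has $t_j>t$. Among the nonzero terms, the one with lexicographically largest $(t_j,b_j)$ dominates as $y\to+\infty$, and it grows faster than exponentially. This contradiction proves (2).

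Now put $N=2m+1$. Near a source, $|u|=O(1/\rho)$. So $\rho^N|u|$ is continuous on $\{|z|\le3\}$ and attains its maximum at some point $z_0$. We may assume the maximum is positive.

Within distance $r=\rho(z_0)/(2N)$ of $z_0$, we have $|u|\le2|u(z_0)|$. The interior gradient estimate for the heat equation gives $|u_x|\le C|u(z_0)|/r$ within distance $r/2$. Thus $|u|\ge|u(z_0)|/2$ on a horizontal interval of length $cr$ through $z_0$. Applying (2) to this interval bounds the maximum as claimed. ∎

*Proof of Proposition 12.* We first show how to discard distant sources. Suppose no source has $r<|\theta_j|<r+\gamma$, where $r+\gamma\le1$. Let $H_{\rm in}$ be the sum of the terms with $|\theta_j|\le r$.

Choose a smooth function $\chi$ that equals one on $\{|z|\le r+\gamma/3\}$, vanishes outside $\{|z|\le r+2\gamma/3\}$, and satisfies $|\chi_x|+|\chi_{xx}|+|\chi_t|\le C/\gamma^2$. Integration by parts gives
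$$H_{\rm in}^{(l)}(0)=\sum_jc_j(\chi P_l)(\theta_j)=\iint u\cdot\big(\partial_t-\tfrac12\partial_x^2\big)(\chi P_l)\,dx\,dt.$$
The integrand vanishes wherever $\chi$ is locally constant. Elsewhere $\rho\ge\gamma/3$, so Lemma 13 yields
$$\|H_{\rm in}\|_{(2m)}\le(Cm/\gamma)^{Cm}\|H\|_{(2m)}.\tag{3}$$

Order the sources so that $d_j=|\theta_j|$ is nondecreasing. Suppose the first $n\ge2$ terms remain. Two consecutive numbers among $d_0,\dots,d_{\lfloor n/2\rfloor}$ differ by at least $d_{\lfloor n/2\rfloor}/n$. Apply (3) at that gap, with $n$ in place of $m$. At most $n/2$ terms remain, and the factor lost is at most
$$\big(Cn^2/d_{\lfloor n/2\rfloor}\big)^{Cn}\le(Cn^2)^{Cn}\prod_{n/4<j\le n/2}d_j^{-8C},$$
because the product has at least $n/8$ factors.

Repeat until only $c_0$ remains. The index ranges of different rounds are disjoint, and the values of $n$ sum to at most $2m$. Multiplying the losses proves the proposition. ∎

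### 4.2 Components cannot crowd together

For a component $\mathcal N(\mu_j,\sigma_j^2)$, let $\delta_j=|(\mu_j,\sigma_j^2-1)|$. This measures its distance from $\mathcal N(0,1)$.

**LEMMA 14.** *Let $F\in\mathcal U$ have $k$ components and $\Delta(F)\ge4ke^{-L}$.*

*(a) If $n+1\ge2$ components have $\delta_j\le\delta$, then $\delta\ge e^{-L/n}/10$.*

*(b) At most $400L+1$ components have $|\mu_j|\le\sqrt L$ and $|\sigma_j^2-1|\le1/100$.*

*Proof.* For $|t|<1$, the ratio $\mathcal N(b,1+t)/\mathcal N(0,1)$ has coefficients $a_l=P_l(b,t)/\sqrt{l!}$ in the orthonormal Hermite basis. For $l\ge1$ and $r>0$, Cauchy's estimate on the circle of radius $r\sqrt l$ gives
$$|a_l|\le r^{-l}\exp\big(|b|r\sqrt l+|t|r^2l/2\big).$$
Given $n+1$ components, choose a combination with $\max|c_j|=1$ whose first $n$ Hermite coefficients vanish. By Lemma 5,
$$2ke^{-L}\le\Big\|\sum c_jF_j\Big\|_1\le k\max_j\sum_{l\ge n}|a_l(F_j)|.$$
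For (a) we may assume $\delta\le1/10$. Taking $r=1/\delta$ gives $|a_l|\le(5\delta)^l$, and hence $e^{-L}\le(5\delta)^n$.

For (b), taking $r=e^2$ gives $|a_l|\le e^{-l}$ for $l\ge400L$. If $n\ge400L$, we would get $e^{-L}\le e^{-n}$, which is false. ∎

Since $\Delta$ is affine invariant, the lemma holds at every location and scale.

### 4.3 Matching the components

Write $\Delta=\Delta(F)$, and put
$$L=\log(8k/\Delta),\qquad\Lambda=A\big(L\log^42k+\log(1/\epsilon)\big),\qquad\epsilon'=\epsilon\Delta/10,$$
where $A$ is a large absolute constant. Assume $D_{tv}(F,F')\le e^{-2\Lambda}$. Then $F'$ has exactly $k$ components and $\Delta(F')\ge\Delta/2$, so Lemma 14 applies to both mixtures.

We claim that every component of $F$ is within statistical distance $\epsilon'$ of a component of $F'$. Suppose one is not. Give it the index 0, and rescale so that it is $\mathcal N(0,1)$. We study $F-F'$ on a short interval where few components matter.

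*Choosing the interval.* Put $Z=4\sqrt\Lambda$, $\sigma_*=1/(20kZ)$ and $\tau=\sigma_*/(2Z)$. Note that $1/\tau=640k\Lambda\le e^\Lambda$. There is a point $x_0\in[0,1]$ farther than $2Z\sigma_*$ from the mean of every component with $\sigma_j\le\sigma_*$, since the excluded intervals have total length at most $0.4$.

Call a component of either mixture *active* if $|x_0-\mu_j|\le Z\sigma_j$. Active components have $\sigma_j>\sigma_*$. An inactive component has $|x-\mu_j|\ge(Z-1)\max\{\sigma_j,\sigma_*\}$ whenever $|x-x_0|\le\tau$. Its density there is at most $e^{-(Z-1)^2/4}/\sigma_*\le e^{-\Lambda}$.

Substitute $x=x_0+\tau y$. The active part of $F-F'$ becomes $\sum c_je_{\theta_j}(y)$, where
$$\theta_j=\Big(\frac{\tau(\mu_j-x_0)}{\sigma_j^2},\ -\frac{\tau^2}{\sigma_j^2}\Big),\qquad|\theta_j|\le\frac{\tau Z}{\sigma_j}\le\frac12.$$
We have $\sum|c_j|\le1/\tau$, and $|c_0|\ge e^{-L}$ by Lemma 5.

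*Reducing the wide components.* Let $W\ge2$ be a parameter. Call an active component *wide* if $\sigma_j>W$. Wide components have $|\theta_j|\le1/W$, and their coefficients have absolute sum at most one.

Put $n=\lceil\Lambda/\log W\rceil$. Among all choices of wide coefficients that preserve the first $n$ Taylor coefficients, minimize the absolute sum. This linear program has an optimal solution supported on at most $n$ components; use it. Since $|P_l(\theta)|/l!\le e^{3/2}|\theta|^l$, the sum changes by $O(e^{-\Lambda})$ on $[-1,1]$.

Let $m\le2k$ be the number of terms retained, and set $H=\sum c_je_{\theta_j-\theta_0}$.

*An upper bound on $H$.* The preceding estimates give $\int_{-1}^1|H|\le Ce^{-\Lambda}$. Also $|H|\le C/\tau$ on the complex disc of radius 3. So $H$ is $(C/\tau)$-Lipschitz on $[-1,1]$, and $|H|\le(C/\tau)e^{-\Lambda/2}$ there. The two-constants theorem on the disc slit along $[-1,1]$ gives $|H|\le(C/\tau)e^{-c\Lambda}$ on the unit disc. By Cauchy's estimate,
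$$\|H\|_{(2m)}\le(2m)!\,(C/\tau)\,e^{-c\Lambda}.\tag{4}$$

*A lower bound on the distances.* Suppose $|\theta_j-\theta_0|\le\tau\beta$ with $\beta\le1/2$. The formula for $\theta_j$ gives $|\sigma_j^2-1|\le\frac43\beta^2$ and $|\mu_j|\le2\beta$. Hence
$$|\theta_j-\theta_0|\ge(\tau/2)\min\{1,\delta_j\}.$$
By Lemma 14(a), the $l$th smallest $\delta_j$ among the other components of $F$ is at least $e^{-L/l}/10$. The same holds for the $(l+1)$st smallest in $F'$. The smallest in $F'$ is at least $c\epsilon'$, by our supposition. Therefore
$$\prod_{j\ne0}|\theta_j-\theta_0|\ge c\epsilon'(\tau/20)^me^{-2L(1+\log k)}.\tag{5}$$

*The contradiction.* Put $\ell=\log(k\Lambda)$. Proposition 12, (4) and (5) give
$$\Lambda\le C_1\big(m\ell+L\log2k+\log(1/\epsilon)\big),$$
where $C_1\ge1$ depends on neither $W$ nor $A$. Choose $W=(k\Lambda)^{4C_1}$. The wide components then contribute at most $\Lambda/4+C_1\ell$ to the right side.

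The other active components have $\sigma_*<\sigma_j\le W$. Their variances fall into $O(\ell)$ ranges of the kind in Lemma 14(b). In each range, their means fall into $O(Z/\sqrt L)$ intervals of the kind in that lemma. So there are $O(\ell\sqrt{\Lambda L})$ of them, and
$$\Lambda\le C\Big(\ell\min\{k,\ \ell\sqrt{\Lambda L}\}+L\log2k+\log(1/\epsilon)\Big).\tag{6}$$
The last two terms sum to at most $\Lambda/A$. If $\Lambda\le k^2$, then $\ell\le3\log k$, and the first term is at most $9\Lambda/\sqrt A$. If $\Lambda>k^2$, the first term is at most $\frac32\sqrt\Lambda\log\Lambda$. For large $A$, both cases contradict (6). This proves the claim.

The components of $F$ are at least $\Delta/4>2\epsilon'$ apart, so the claim gives a bijection between the two sets of components. After relabeling,
$$\Big\|\sum_i(w_i-w_i')F_i\Big\|_1\le2D_{tv}(F,F')+2\epsilon'\le4\epsilon'.$$
Lemma 5 now gives $|w_i-w_i'|\le\epsilon$. This proves the first assertion of Theorem 2. ∎

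## 5. THE FULL ALGORITHM

It remains to dispense with advance knowledge of the condition number. We do this by verifying candidate answers.

### 5.1 Verifying a candidate

**PROPOSITION 15.** *There is a constant $C_2\ge1$ with the following property. Let $\hat F\in\mathcal S$ have $k$ components and $\lambda(\hat F)\ge e^{-L}$. There is a test, running in time $e^{O(L)}$ on samples from any $F\in\mathcal S$, such that with probability at least $1-e^{-L}$:*

*(a) if $D_{tv}(F,\hat F)\le e^{-C_2L}$, the test accepts;*

*(b) if the test accepts, then for each $i$ the weight that $F$ gives to means in a certain ball about $\hat\mu_i$, of radius at most $e^{-2L}$, is within $e^{-2L}$ of $\hat w_i$.*

*Proof.* We run one test for each $i$. Translate so that $\hat\mu_i=0$, put $R=K\sqrt L$ as before, and let $B=\{j:|\hat\mu_j|\le R\}$. Let $p(y)=\langle T,\nu(y)^{\otimes s}\rangle$ be the interpolant of Lemma 10 for $\hat F$. It is a combination of the functions $(\nu(\hat\mu_j)\cdot\nu(y))^s$, so it can be found by solving a linear system of size at most $k$.

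Let $g(Y_1,Y_2)$ be zero if $\mathrm{Re}\,Y_1\cdot\hat\mu_j/|\hat\mu_j|>R/2$ for some $j\notin B$. Otherwise let it be $\mathrm{Re}\,p(Y_2)$, clipped to $[-M,M]$. Write $G(\mu)$ for its expectation when the sample is drawn from $\mathcal N(\mu,I)$.

For $j\in B$, the fourth-moment bound in Lemma 8 shows that clipping changes $G(\hat\mu_j)$ by at most $e^{O(s)}/M^3$. The condition on $Y_1$ rejects component $i$, or accepts a component outside $B$, with negligible probability. Choosing $M=e^{O(KL)}$ large enough, and then $K$ large enough, gives
$$|G(\hat\mu_j)-\mathbf 1_{i=j}|\le M^{-2}\quad\text{for all }j.$$
Since $|g|\le M$, the function $G$ is $M$-Lipschitz.

Let $r(\mu)$ be the expected vector of coordinate signs of $\mathrm{Re}\,Y_5$. Then $r(0)=0$ and $c\min\{1,|\mu|^2\}\le|r(\mu)|^2\le d$. The statistics
$$g(Y_1,Y_2)\quad\text{and}\quad g(Y_1,Y_2)\,g(Y_3,Y_4)\,\langle\mathrm{sgn}\,\mathrm{Re}\,Y_5,\ \mathrm{sgn}\,\mathrm{Re}\,Y_6\rangle$$
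are bounded by $M$ and $dM^2$. Their expectations under $F$ are
$$P=\sum_jw_jG(\mu_j),\qquad Q=\sum_jw_jG(\mu_j)^2|r(\mu_j)|^2.$$
Estimate both to within $M^{-4}$, with failure probability $e^{-L}/k$. Accept if the estimates satisfy $|P-\hat w_i|\le3M^{-2}$ and $Q\le3dM^{-4}$.

If $F=\hat F$, then $|P-\hat w_i|\le M^{-2}$ and $Q\le dM^{-4}$. Each statistic is a bounded randomized function of one sample. The test therefore accepts whenever $D_{tv}(F,\hat F)\le M^{-7}$, which gives (a).

Conversely, suppose it accepts. Outside the ball of radius $M^{-3/2}$ we have $|r|^2\ge cM^{-3}$. By Cauchy–Schwarz, the means outside this ball contribute $O(\sqrt{QM^3})=O(\sqrt{d/M})$ to $P$. Inside the ball, $|G-1|\le2M^{-1/2}$. So the weight inside is within $O(\sqrt{d/M})$ of $\hat w_i$, which gives (b). ∎

The means of $\hat F$ are at least $e^{-L/2}$ apart, and its weights are at least $e^{-L}$. The balls in (b) are therefore disjoint, and each contains a mean of $F$. If $F$ has $k$ components, $\hat F$ is an $e^{-2L}$-accurate estimate of it.

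*Proof of Theorem 4.* The upper bound is Lemma 6. Parts (a) and (b) together show that every mixture within $e^{-C_2L}$ of $\hat F$ has at least $k$ components. Projecting onto the span of the means of $\hat F$ increases neither statistical distances nor numbers of components, so we may assume $d\le k$. Taking the least admissible $L$ gives $\Delta(\hat F)\ge(\lambda(\hat F)/k)^C$. ∎

### 5.2 Deciding when to stop

> **THE FULL ALGORITHM**
>
> For $L=\lceil\log(100dk/\epsilon)\rceil$ and each larger integer in turn:
>
> - Run the Basic Algorithm with parameter $L'=\lceil(C_2+2)L\rceil$, obtaining $\hat F$.
> - If $\hat F$ has $k$ components and $\lambda(\hat F)\ge e^{-L}$, run the test of Proposition 15 on fresh samples. If the test accepts, return $\hat F$.

*Proof of Theorem 1.* The probability that any test errs is at most $\sum_Le^{-L}\le0.02$. If none errs, any answer returned is $\epsilon$-accurate.

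Consider the first round with $2e^{-L}\le\lambda(F)$. With probability $0.95$, the Basic Algorithm returns all parameters to within $e^{-L'}$. Then $D_{tv}(F,\hat F)\le ke^{-L'}\le e^{-C_2L}$ and $\lambda(\hat F)\ge\lambda(F)-2ke^{-L'}\ge e^{-L}$. So the test accepts.

The total time up to this round is $(dk/(\epsilon\lambda(F)))^{O(1)}$. Lemma 6 completes the proof. ∎

*Proof of the second assertion of Theorem 2.* From $(k/\eta^2)\,\mathrm{polylog}(k/(\eta\delta))$ samples of $F$, one can find with probability $1-\delta$ a mixture $\hat F\in\mathcal U$ that has at most $k$ components and satisfies $D_{tv}(F,\hat F)\le\eta$ [1]. Do this with $\eta=2^{-t}$ and $\delta=2^{-t}/10$, for $t=1,2,\dots$.

Let $\psi(\Delta)$ denote the threshold in Theorem 2. Stop when $\hat F$ has $k$ components and $\eta\le\psi(\Delta(\hat F))$. With probability $9/10$ all rounds succeed. In that case the answer is $\epsilon$-accurate, by the first assertion with the roles of $F$ and $\hat F$ exchanged.

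Once $\eta\le\psi(\Delta(F)/2)$, the estimate has $k$ components and $\Delta(\hat F)\ge\Delta(F)/2$. The procedure then stops, which gives the sample bound. ∎

## 6. THE DEPENDENCE ON $\Delta$ IS NECESSARY

*Proof of Theorem 3.* Take a mixture with fewer than $k$ components within distance $1.05\Delta(F)$ of $F$. Add components of very small weight, each farther than $2\epsilon$ from every component of $F$. This gives a $k$-component mixture $F'$ with $D_{tv}(F,F')\le1.1\Delta(F)$. No estimate is $\epsilon$-accurate for both $F$ and $F'$.

Suppose that on $F$ a learner stops within $1/(4\Delta(F))$ samples with probability greater than $1/2$. Then with probability greater than $0.4$ it stops by that time with an answer accurate for $F$. On samples from $F'$, the same event has probability greater than $0.4-1.1/4>0.1$. So the learner fails too often on $F'$. ∎

## 7. CONCLUSIONS

For mixtures with a known common covariance, the distance to a mixture with fewer components determines both the sample complexity and the running time of every instance, up to a fixed polynomial. The exponential dependence on $k$ found in [12] appears exactly when that distance is exponentially small. On the line, the same quantity determines the sample complexity for arbitrary variances, up to a polylogarithmic exponent.

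We do not know whether that exponent can be made constant, or whether the univariate learner can be made comparably fast. We also leave open whether $\Delta$ governs the sample complexity for arbitrary covariances in higher dimensions. In that setting, statistical query lower bounds [7] suggest that it does not govern the running time.
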